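# A note on when group lasso needs adaptive weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive group lasso obtains selection consistency from weights that depend on the response. We ask which designs need such weights. For a linear model with a fixed number of factors and a nonsingular covariance matrix, we define a walk radius $\omega$. If $\omega<1$, some fixed group norms give consistent estimation and selection at every coefficient vector. If $\omega>1$, no fixed norms and nonrandom weights do. For a Markov chain of standardized factors, plain group lasso is consistent whenever the canonical correlations between neighbours are below $1/\sqrt2$. This constant cannot be improved, even by reweighting. For functions of a hidden Markov chain, the critical maximal correlation lies between $0.46$ and $0.47$. These guarantees hold for any number and size of factors. We also give a Markov chain of four factors that defeats every fixed norm, and we study discretized Gaussian autoregressions.

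## 1. Introduction

The group lasso (gLasso) of Yuan and Lin (2006) keeps or removes whole factors. Wang and Leng (2008) argued, by analogy with the lasso, that it should be inconsistent as a selector. Following Zou (2006), they weighted each factor by a negative power of its least squares norm. The resulting adaptive group lasso (agLasso) is consistent for every nonsingular design. Their simulations, however, use trichotomized and polynomial versions of a Gaussian autoregression. On the autoregression itself the plain lasso is already consistent, whatever the correlation (Zhao and Yu, 2006). Does forming factors from a serially dependent design create a need for adaptation? If it does, could fixed weights or a better coding serve instead?

The existing theory treats a given penalty at a given coefficient vector. Bach (2008) obtained nearly matching necessary and sufficient irrepresentable conditions for gLasso. Lee et al. (2015) extended them to a large class of penalties, and van de Geer et al. (2011) studied a weighted version. Bolstad et al. (2011) derived related conditions for autoregressive networks. For scalar predictors, such conditions are known to follow from power decay of the correlations (Zhao and Yu, 2006) or from diagonal dominance of the inverse covariance (Meinshausen and Bühlmann, 2006). We know of no result that decides whether *some* fixed group penalty works at all coefficient vectors, or that gives a sharp correlation threshold for chains of factors.

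This note supplies both. The criterion for a general design is a matrix form of walk-summability, and it is decisive except at its boundary value. For Markov designs we find the exact worst-case irrepresentable constant, which crosses one at correlation $1/\sqrt2$. No such threshold exists for scalar predictors. For hidden Markov designs we locate the threshold to within $0.01$. We also show that suitably tuned gLasso is consistent in Example 1 of Wang and Leng (2008), although the same recipe with other parameters makes it inconsistent.

Section 2 defines the estimators and two design constants. Section 3 contains the general results, and Section 4 treats discretized autoregressions. Proofs are collected in the Appendix.

## 2. Nonadaptive group lasso

### 2.1. Model and notations

We observe $n$ independent copies of $(x,y)$, where $x=(x_1^\top,\ldots,x_p^\top)^\top$, $x_j\in\mathbb R^{d_j}$, and
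$$y=\sum_{j=1}^p x_j^\top\beta_j+e .$$
The numbers $p$ and $d_j$ do not change with $n$. We assume that $Ex=0$ and that $\Sigma=\operatorname{cov}(x)$ is nonsingular. The error $e$ is independent of $x$, with mean zero and finite positive variance. Let $Y$ and $X$ be the response vector and the design matrix, and let $S=\{j:\beta_j\ne0\}$. The symbol $\|\cdot\|$ denotes the Euclidean or the operator norm.

Unless stated otherwise the factors are *standardized*, meaning that $\Sigma_{jj}=I$ (see Simon and Tibshirani, 2012). A categorical factor is represented by an orthonormal basis of its centered indicators.

### 2.2. The estimators

Take fixed norms $N_j$ on $\mathbb R^{d_j}$ and nonrandom weights $\lambda_{nj}>0$, all of which may depend on $\Sigma$. A *nonadaptive estimator* $\hat\beta$ minimizes
$$\frac12\|Y-Xb\|^2+n\sum_{j=1}^p\lambda_{nj}N_j(b_j).\tag{2.1}$$
This class contains every recoding of the factors. Euclidean norms give *weighted gLasso*. Euclidean norms with $\lambda_{nj}=\lambda_n$ give *gLasso*.

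We call an estimator *consistent* if, for **every** $\beta$,
$$\hat\beta\to_p\beta\quad\text{and}\quad P\big(\{j:\hat\beta_j\ne0\}=S\big)\to1 .$$
All positive results below use $\lambda_{nj}=\lambda_n$, for any sequence with $\lambda_n\to0$ and $\sqrt n\lambda_n\to\infty$. All negative results allow arbitrary sequences.

### 2.3. Two design constants

Let $\sum_{k\ne j}B_{jk}x_k$ be the best linear predictor of $x_j$ from the other factors, and put $B_{jj}=0$. The first constant is
$$\eta=\max_j\max_{\|w\|=1}\sum_k\|B_{jk}^\top w\| .$$
For a walk $\pi=(j_0,\ldots,j_m)$ of length $|\pi|=m$, write $B_\pi=B_{j_0j_1}\cdots B_{j_{m-1}j_m}$, with $B_\pi=I$ when $m=0$. The second constant is the *walk radius*
$$\omega=\lim_{m\to\infty}W_m^{1/m},\qquad W_m=\sum_{|\pi|=m}\|B_\pi\| .$$
The limit exists because $W_{m+l}\le W_mW_l$. It is unchanged by invertible recodings within factors.

For scalar factors, $\omega<1$ is the walk-summability condition of Malioutov et al. (2006), and Malioutov (2008) considers vector versions. In general, $\omega$ is an unnormalized joint $1$-radius in the sense of Protasov (1997).

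## 3. Theoretical properties

We begin with an arbitrary design.

**Theorem 1** (*Walk Criterion*).

(a) *gLasso is consistent if $\eta<1$, and is not consistent if $\eta>1$.*

(b) *If $\omega<\kappa<1$, then (2.1) is consistent with the norms*
$$N_j(w)=\sum_{\pi:\,j_0=j}\kappa^{-|\pi|}\|B_\pi^\top w\| .\tag{3.1}$$

(c) *If $\omega>1$, no nonadaptive estimator is consistent.*

Part (a) is Bach's (2008) condition made uniform in $\beta$ by a maximum principle. The norms (3.1) follow the classical construction of Rota and Strang (1960). Parts (b) and (c) show that, within the family (2.1), response-dependent weights are dispensable when $\omega<1$ and indispensable when $\omega>1$. The boundary cases $\eta=1$ and $\omega=1$ are not decided here. The theorem does not cover changes to the loss function, such as preconditioning (Jia and Rohe, 2015).

Next, call a design *Markov* if $\Sigma^{-1}$ is block tridiagonal. Gaussian vector autoregressions of order one and Markov chains of categorical factors are examples. The largest canonical correlation between neighbours is $\|\Sigma_{j,j+1}\|$.

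**Theorem 2** (*Markov Threshold*). *Let $0<\rho<1$. Consider a standardized Markov design with $\|\Sigma_{j,j+1}\|\le\rho$ for all $j$.*

(a) *We have*
$$\eta\le h(\rho):=\begin{cases}2\rho/(1+\rho^2),&\rho^2\le1/3,\\[2pt] \{2(1-\rho^2)\}^{-1/2},&\rho^2\ge1/3.\end{cases}$$
*In particular, gLasso is consistent if $\rho<1/\sqrt2$.*

(b) *For every $p\ge3$, equality holds for a stationary Markov chain of categorical factors with at most four levels. If $\rho>1/\sqrt2$ and $p$ is large enough, no weighted gLasso is consistent for that chain.*

(c) *If all the $\Sigma_{j,j+1}$ equal one symmetric matrix, then $\eta\le2\rho/(1+\rho^2)<1$.*

Part (c) covers stationary reversible chains of categorical factors. It also covers standardized polynomial factors of a common degree built from a stationary Gaussian autoregression, because Hermite polynomials make $\Sigma_{j,j+1}$ diagonal. In these cases no correlation below one calls for adaptation.

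Part (b) rules out reweighting but leaves open other norms. These can fail too.

**Theorem 3** (*Necessity of Adaptation*). *There is a Gaussian Markov design with four factors, of sizes $1,2,2,1$, for which $\omega>1$.*

On this design agLasso is consistent and every estimator (2.1) is inconsistent. We have not determined the smallest correlation at which a Markov design can have $\omega>1$.

Discretizing a Markov chain usually destroys the Markov property. We therefore call a design *hidden Markov with correlation at most $\rho$* if $x_j=f_j(Z_j)$, where $Z_1,\ldots,Z_p$ is a Markov chain and
$$\operatorname{corr}\{f(Z_j),g(Z_{j+1})\}\le\rho$$
for all $j$ and all nonconstant square integrable $f,g$. The state spaces, the transition laws and the vector-valued maps $f_j$ are arbitrary, and may vary with $j$.

**Theorem 4** (*Hidden Markov Threshold*).

(a) *Every standardized hidden Markov design with correlation at most $0.46$ has $\eta\le0.999$, so gLasso is consistent.*

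(b) *Some hidden Markov design with correlation at most $0.47$ and scalar factors has $\eta>1$. For another such design, with larger factors, no weighted gLasso is consistent.*

Hiding the chain thus lowers the critical correlation from $0.707\ldots$ to a number in $[0.46,0.47]$. We do not know its exact value. The bound in (a) is free of $p$ and the $d_j$, although every factor may now enter the prediction of every other.

## 4. Discretized autoregressions

Let $Z_j$ be standard Gaussian variables with $\operatorname{cov}(Z_j,Z_k)=\rho^{|j-k|}$, where $0<\rho<1$. Put $h_m=2\rho^m/(1+\rho^{2m})$.

**Theorem 5** (*Discretization*).

(a) *If $x_j=f(Z_j)$ for one standardized scalar function $f$, then $\eta\le h_1<1$.*

(b) *If $x_j$ is the three-level factor obtained by cutting $Z_j$ at $\pm c$, for any $c>0$, then $\eta\le(h_1^2+h_2^2)^{1/2}$. This is below one for $\rho\le0.54$.*

(c) *In (b), take $c=(1-\rho)^{3/4}$. If $\rho$ is close enough to one and $p$ is large enough given $\rho$, no weighted gLasso is consistent.*

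Part (a) extends the power decay result of Zhao and Yu (2006) to every common transformation, including dichotomization at a common cut point. Part (c) shows that three levels suffice to break it.

Example 1 of Wang and Leng (2008) is case (b) with $\rho=0.5$ and $c=\Phi^{-1}(2/3)$. There $\eta<0.93$, so standardized gLasso is consistent at every coefficient vector. The advantage of agLasso reported in that example therefore does not come from a failure of the irrepresentable condition. Our results concern selection with nonrandom tuning, and do not dispute the efficiency gain of agLasso.

## Appendix

We first prove two lemmas. Write $N_j^*$ for the dual norm of $N_j$. Put $\hat\Sigma=X^\top X/n$ and $\xi=X^\top(Y-X\beta)/n=O_p(n^{-1/2})$. With probability tending to one, $\hat\Sigma$ is nonsingular and (2.1) has a unique minimizer. The first lemma adapts the standard optimality argument (Zhao and Yu, 2006; Bach, 2008).

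**Lemma 1.** (i) *Suppose that $\sum_kN_k(B_{jk}^\top w)\le\kappa N_j(w)$ for all $j$ and $w$, with $\kappa<1$. Then (2.1) is consistent for $\lambda_{nj}=\lambda_n$ with $\lambda_n\to0$ and $\sqrt n\lambda_n\to\infty$.*

(ii) *If an estimator (2.1) is consistent, then for every fixed $j$ and $w$,*
$$\sum_k\lambda_{nk}N_k(B_{jk}^\top w)\le\{1+o(1)\}\lambda_{nj}N_j(w).\tag{A.1}$$

**Proof.** (i) Let $\hat b$ minimize (2.1) over vectors supported on $S$. Then
$$\hat\Sigma_{SS}(\hat b_S-\beta_S)=\xi_S-\lambda_ns_S,\qquad N_k^*(s_k)\le1\quad(k\in S).$$
Hence $\hat b\to_p\beta$, and its blocks in $S$ are nonzero with probability tending to one. For $j\notin S$,
$$n^{-1}X_j^\top(Y-X\hat b)=\lambda_n\{v_j+o_p(1)\},\qquad v=\Sigma_{\cdot S}\Sigma_{SS}^{-1}s_S .$$
The residual $x_j-\sum_kB_{jk}x_k$ is uncorrelated with $x_S$, so $v_j=\sum_kB_{jk}v_k$ for $j\notin S$. By duality,
$$N_j^*(v_j)\le\kappa\max_kN_k^*(v_k)\qquad(j\notin S).$$
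Since $v_S=s_S$ and $\kappa<1$, the maximum is at most one. Thus $N_j^*(v_j)\le\kappa$ outside $S$. With probability tending to one, $\hat b$ then satisfies all the optimality conditions and equals $\hat\beta$.

(ii) Put $u_k=B_{jk}^\top w$ and take $\beta=u$, so that $S=\{k:u_k\ne0\}$ and $j\notin S$. We may assume that $S$ is nonempty. The best linear predictor of $w^\top x_j$ from $x_S$ is $u_S^\top x_S$. Therefore $\hat u=\hat\Sigma_{SS}^{-1}\hat\Sigma_{Sj}w\to_pu_S$.

When $\hat\beta$ has support $S$, the optimality conditions give
$$\lambda_{nj}N_j(w)\ge n^{-1}w^\top X_j^\top(Y-X\hat\beta)=\zeta_n+\sum_{k\in S}\lambda_{nk}\hat u_k^\top s_k ,$$
where $\zeta_n=w^\top\xi_j-\hat u^\top\xi_S$ and $s_k\in\partial N_k(\hat\beta_k)$. The $s_k$ are bounded, so
$$\hat u_k^\top s_k=N_k(\hat\beta_k)+(\hat u_k-\hat\beta_k)^\top s_k\to_pN_k(u_k)>0 .$$
Moreover, $\sqrt n\zeta_n$ has a nondegenerate centered normal limit, so $P(\zeta_n>0)\to1/2$. For each $\delta>0$ and all large $n$, the inequality $\lambda_{nj}N_j(w)\ge(1-\delta)\sum_k\lambda_{nk}N_k(u_k)$ therefore holds with positive probability. It is nonrandom, and (A.1) follows. □

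**Lemma 2.** *Let $a_l=a_{-l}\ge0$ be finitely supported, with $a_0=0$ and $\sum_la_l>1$. Let $\mathcal I$ be an interval of indices. Suppose that each $i\in\mathcal I$ has a unit vector $w_i$ with $\|B_{ik}^\top w_i\|\ge a_{k-i}$ for all $k\in\mathcal I$. If $|\mathcal I|$ exceeds a number depending only on $(a_l)$, no weighted gLasso is consistent.*

**Proof.** Let $T=(a_{k-i})_{i,k\in\mathcal I}$. Under consistency, (A.1) gives $T\lambda\le\{1+o(1)\}\lambda$ entrywise for the positive vector $\lambda=(\lambda_{ni})_{i\in\mathcal I}$. The nonnegative matrix $T$ then has spectral radius at most one. But $T$ is symmetric, and $\mathbf 1^\top T\mathbf 1/|\mathcal I|\to\sum_la_l>1$ as $|\mathcal I|\to\infty$. □

**Proof of Theorem 1.** Part (a) is Lemma 1 with Euclidean norms and equal weights.

For (b), the series (3.1) converges because $\kappa>\omega$, and it defines a norm. Splitting off the first step of each walk gives
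$$\sum_kN_k(B_{jk}^\top w)=\kappa\{N_j(w)-\|w\|\}.$$
Lemma 1(i) now applies.

For (c), suppose that some estimator (2.1) is consistent. Fix $j$, $w$ and $m$, and iterate (A.1) $m$ times. Only finitely many vectors are involved. Discard the walks that do not end at $j$, cancel $\lambda_{nj}$, and let $n\to\infty$. This gives
$$\sum_{|\pi|=m,\ j_0=j_m=j}N_j(B_\pi^\top w)\le N_j(w).$$
Letting $w$ run through a basis shows that the sum of $\|B_\pi\|$ over closed walks of length $m$ is bounded uniformly in $m$.

Now cut an arbitrary walk at its last visit to its starting point, take the next step, and repeat. The walk splits into at most $p$ closed walks, possibly of length zero, joined by single steps. The number of choices for their distinct base points does not depend on $m$. There are at most $(m+1)^p$ choices for their lengths. Hence $W_m=O(m^p)$ and $\omega\le1$. □

**Proof of Theorem 2.** (a) Fix $j$. Put $A_\pm=\Sigma_{j,j\pm1}$ and $D_\pm=I-A_\pm^\top A_\pm$, with $A_\pm=0$ for a missing neighbour. Since $\Sigma^{-1}$ is block tridiagonal, $B_{jk}=0$ for $|j-k|>1$. For the same reason, the two residuals $x_{j\pm1}-A_\pm^\top x_j$ are uncorrelated, with covariances $D_\pm$. The usual formula for a linear posterior mean gives
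$$B_{j,j\pm1}=J^{-1}A_\pm D_\pm^{-1},\qquad J=I+\sum_\pm A_\pm D_\pm^{-1}A_\pm^\top .\tag{A.2}$$
By scaling, it suffices to consider $w=Jz$ with $\|z\|=1$. Put
$$\tau=\frac{\rho^2}{1-\rho^2},\qquad t_\pm=z^\top A_\pm D_\pm^{-1}A_\pm^\top z\in[0,\tau],\qquad t=t_++t_- .$$
Then $\|w\|\ge z^\top Jz=1+t$, while
$$\|B_{j,j\pm1}^\top w\|^2=\|D_\pm^{-1}A_\pm^\top z\|^2\le\frac{t_\pm}{1-\rho^2}.$$
Consequently,
$$\frac{\sum_k\|B_{jk}^\top w\|}{\|w\|}\le\frac{\sqrt{2t}}{(1+t)\sqrt{1-\rho^2}} .$$
On $[0,2\tau]$ the right side is largest at $t=\min(1,2\tau)$, where it equals $h(\rho)$.

(b) Let $(u,v)$ be a pair of symmetric random signs with correlation $\chi=\min(1,1/\tau-1)$, and let $\nu$ be its law. On the support of $\nu$, consider the transition probabilities
$$P\{(u,v)\to(u',v')\}=\nu(u',v')(1+\rho vu').$$
The law $\nu$ is stationary. Regard $u$ and $v$ as unit vectors in the space of centered functions of the state. For an interior $j$ we then have $A_+=\rho vu^\top$, $A_-=\rho uv^\top$ and $J=I+\tau(uu^\top+vv^\top)$.

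The vector $z=(u+v)/\|u+v\|$ is an eigenvector of $J$. It gives $t_+=t_-$ and $t=\tau(1+\chi)=\min(1,2\tau)$, and every inequality in (a) is an equality. For $\rho>1/\sqrt2$, apply Lemma 2 to the interior indices with $a_{\pm1}=h(\rho)/2$.

(c) If $A_\pm=A=A^\top$, then (A.2) gives $B_{j,j\pm1}=A(I+A^2)^{-1}$ for interior $j$. This matrix has norm at most $\rho/(1+\rho^2)$. At either end the only coefficient is $A$, and $\rho\le2\rho/(1+\rho^2)$. □

**Proof of Theorem 3.** Since $\omega$ is invariant under recoding, we need not standardize. Let $\Sigma^{-1}=I-R$, where $R$ is symmetric and its only nonzero blocks above the diagonal are
$$R_{12}=u^\top,\qquad R_{23}=D=\operatorname{diag}(0.4,\,0.8),\qquad R_{34}=v .$$
Here $u=(\sqrt{0.525},\sqrt{0.1125})^\top$ and $v=(u_1,-u_2)^\top$. Direct calculation gives
$$u^\top(I-D^2)^{-1}u=v^\top(I-D^2)^{-1}v=\tfrac{15}{16},\qquad u^\top D(I-D^2)^{-1}v=0 .$$
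The block of $I-R$ for factors 2 and 3 is positive definite, and its Schur complement is $I_2/16$. So $\Sigma$ is a valid covariance matrix, and $B_{jk}=R_{jk}$.

An *excursion* is a walk along the chain that starts and ends in $\{1,4\}$ and avoids this set in between. Its weight $B_\pi$ is a scalar. The excursions from 1 to 1 have weights $u^\top D^{2k}u>0$, $k\ge0$, which sum to $15/16$. Those from 1 to 4 have weights
$$u^\top D^{2k+1}v=0.21(0.16)^k-0.09(0.64)^k,\qquad k\ge0 .$$
These sum to zero and the first equals $0.12$, so their absolute values sum to at least $0.24$. The same statements hold for excursions starting from 4.

As $15/16+0.24>1$, there are $q>1$ and $L$ such that the excursions of length at most $L$ from either end have total absolute weight at least $q$. Different concatenations of $m$ excursions are different walks, and their weights multiply. Hence $\sum_{l\le Lm}W_l\ge q^m$ for all $m$, which forces $\omega>1$. □

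**Proof of Theorem 4.** (a) Take $\rho=0.46$, and put $\theta=\rho/(1+\rho^2)$ and $b=\rho/(1-\rho^2)$.

*Step 1: reduction to a sequence of vectors.* We use a standard dilation (cf. Sz.-Nagy, 1953). Let $H_k$ be the space of centered square integrable functions of $Z_k$. Write the conditional expectation from $H_{k+1}$ to $H_k$ as $\rho T_k$, so that $\|T_k\|\le1$. Define isometries $V_k$ from $H_k$ into one Hilbert space by $V_1=I$ and
$$V_{k+1}g=V_kT_kg\oplus(I-T_k^*T_k)^{1/2}g ,$$
using a new orthogonal summand at each step. For $i<k$ we have $V_i^*V_k=T_i\cdots T_{k-1}$. By the Markov property,
$$\operatorname{cov}\{f(Z_i),g(Z_k)\}=\rho^{|i-k|}\langle V_if,V_kg\rangle .$$

Fix $j$ and $w\ne0$, and shift the indices so that $j=0$. Write the residual $w^\top x_0-\sum_kw^\top B_{0k}x_k$ as $\sum_kg_k(Z_k)$. Put $c_k=V_kg_k$, with $c_k=0$ outside the chain. Then $\|c_0\|=\|w\|$, and $\|c_k\|=\|B_{0k}^\top w\|$ for $k\ne0$. Define
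$$m_k=\frac{1+\rho^2}{1-\rho^2}\sum_i\rho^{|k-i|}c_i,\qquad \mu_k=\|m_k\|\qquad(k\in\mathbb Z).$$
The residual is uncorrelated with $g_k(Z_k)$ for $k\ne0$. Together with a direct calculation, this gives
$$c_k=m_k-\theta(m_{k-1}+m_{k+1})\quad(k\in\mathbb Z),\qquad\langle c_k,m_k\rangle=0\quad(k\ne0).\tag{A.3}$$

*Step 2: a telescoping bound.* For $k\ne0$, (A.3) implies
$$\|c_k\|^2+\mu_k^2\le\theta^2(\mu_{k-1}+\mu_{k+1})^2 .\tag{A.4}$$
By the Cauchy–Schwarz inequality,
$$\sqrt{1-4\theta^2}\,\|c_k\|+2\theta\mu_k\le\theta(\mu_{k-1}+\mu_{k+1}).$$
Since $b=\theta/\sqrt{1-4\theta^2}$, this says that
$$\|c_k\|\le b(\mu_{k-1}-2\mu_k+\mu_{k+1}).$$
Thus $\mu_k$ is convex on each half-line. It tends to zero, so it is nonincreasing away from the origin. In particular $\mu_0>0$, since otherwise $c_0=0$, and we rescale so that $\mu_0=1$. Summing over $k\ge2$ gives
$$\sum_{k\ge2}\|c_k\|\le b(\mu_1-\mu_2).\tag{A.5}$$

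*Step 3: the first neighbour.* Put $G_k=\theta\langle m_{k-1},m_k\rangle$ for $k\ge1$. By (A.3), $G_k+G_{k+1}=\mu_k^2$. Also $G_3\le\theta\mu_2\mu_3\le\theta\mu_2^2$, so
$$G_1=\mu_1^2-\mu_2^2+G_3\le\mu_1^2-(1-\theta)\mu_2^2 .$$
Combine this with (A.4), (A.5) and the inequality $\|c_1\|\le\frac18+2\|c_1\|^2$. We obtain
$$G_1+\sum_{k\ge1}\|c_k\|\le\tfrac18+2\theta^2+(b\mu_1-\mu_1^2)+(4\theta^2-b)\mu_2+(2\theta^2+\theta-1)\mu_2^2 .$$
Here $\theta^2=0.14414\ldots$ and $b=0.58346\ldots$, so the last two coefficients are negative. The right side is therefore at most
$$\tfrac18+2\theta^2+b^2/4<0.4985 .$$
The same bound holds on the negative half-line, with $G_{-1}=\theta\langle m_0,m_{-1}\rangle$ in place of $G_1$.

Finally, $\|c_0\|\ge\langle c_0,m_0\rangle=1-G_1-G_{-1}$. Adding the two bounds gives
$$\sum_{k\ne0}\|c_k\|\le\|c_0\|-0.003 .$$
As $\|c_0\|\le1+2\theta<2$, we conclude that $\eta\le0.999$.

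(b) Now take $\rho=0.47$, so that $\theta^2=0.14819\ldots$. Define $\phi$ by $\cos\phi=0.3/\theta$, and set
$$m_k=3^{-|k|}\begin{cases}(1,0)^\top,&k\text{ even},\\ (\cos\phi,\ \operatorname{sign}(k)\sin\phi)^\top,&k\text{ odd}.\end{cases}$$
Define $c_k$ by the first identity in (A.3). The second identity then holds, and
$$\|c_0\|=0.8,\qquad\|c_k\|=3^{-|k|}\,\tfrac{10}3\sqrt{\theta^2-0.09}\quad(k\ne0).$$

Let $(Z_k)_{k\in\mathbb Z}$ be bivariate Gaussian with $\operatorname{cov}(Z_i,Z_k)=\rho^{|i-k|}I_2$. By Hermite expansion, neighbours have maximal correlation $\rho$. Put $x_k=c_k^\top Z_k/\|c_k\|$. By (A.3), $\sum_i\|c_i\|x_i$ is uncorrelated with every $x_k$, $k\ne0$. The regression coefficients of $x_0$ on all the other variables therefore have absolute sum
$$\sum_{k\ne0}\frac{\|c_k\|}{\|c_0\|}=\frac{25}6\sqrt{\theta^2-0.09}>1.005 .$$

The covariance operator of $(x_k)$ is bounded below by $(1-\rho)/(1+\rho)$. Hence the regression coefficients on the window $|k|\le r$ converge in $\ell^2$ as $r\to\infty$. For some $r$, their absolute values $a_k$ satisfy $\sum_ka_k>1$. This proves the first claim. By reflection symmetry, $a_k=a_{-k}$.

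For the second claim, take an independent copy of this window centered at each $i=r+1,\ldots,p-r$. Let factor $k$ consist of all the variables placed at position $k$. The joint latent chain is Gaussian and still has maximal correlation $\rho$. For large $p$, Lemma 2 applies, with $w_i$ selecting the central variable of copy $i$. □

**Proof of Theorem 5.** (a) Extend the sequence to $\mathbb Z$. By Hermite expansion, its covariance at lag $l$ is
$$C_l=\sum_{m\ge1}\alpha_m\rho^{m|l|},\qquad\alpha_m\ge0,\quad\sum_m\alpha_m=1 .$$
In the variable $t=2-2\cos\phi$, the spectral density is
$$F(t)=\sum_m\alpha_m\frac{\rho^{-m}-\rho^m}{t+s_m},\qquad s_m=\rho^{-m}+\rho^m-2 .$$
This is a Stieltjes function. The reciprocal of a nonzero Stieltjes function has the form
$$\frac1{F(t)}=\gamma_0+\gamma_1t+\int_{(0,\infty)}\frac{t}{t+s}\,\nu(ds),$$
with $\gamma_0,\gamma_1\ge0$ and $\nu$ a nonnegative measure (Schilling et al., 2012, Theorems 6.2 and 7.3). As functions of $\phi$, both $t$ and $t/(t+s)$ have nonpositive Fourier coefficients at all nonzero lags. So the Fourier coefficients $\Theta_l$ of $1/F$ satisfy $\Theta_l\le0$ for $l\ne0$. This sign property is a two-sided relative of the theorem of Kaluza (1928). The $\Theta_l$ are summable, because $F$ is positive and analytic in $\phi$.

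The regression of $x_0$ on all the other variables has coefficients $b_l=-\Theta_l/\Theta_0\ge0$ and residual variance $1/\Theta_0\le1$. Thus
$$\sum_{l\ne0}b_l=1-\frac1{F(0)\Theta_0}\ge1-\frac1{F(0)} .\tag{A.6}$$
Suppose that $\alpha_m=0$ for $m<m_0$. Since $s_m$ increases with $m$, we have $F(0)/F(t)\le1+t/s_{m_0}$. Averaging over $\phi$ gives $F(0)\Theta_0\le1+2/s_{m_0}$. Hence
$$\sum_{l\ne0}b_l\le\frac2{s_{m_0}+2}=h_{m_0}.$$

To return to $p$ factors, fix $j$ and let $S=\{1,\ldots,p\}\setminus\{j\}$. For a sign vector $\epsilon_S$, put $v_i=\Sigma_{iS}\Sigma_{SS}^{-1}\epsilon_S$ for $i\in\mathbb Z$. This sequence is bounded, equals $\epsilon_i$ on $S$, and satisfies $v_i=\sum_{l\ne0}b_lv_{i+l}$ off $S$. Therefore $|v_j|\le h_{m_0}$. Maximizing over the signs gives $\sum_k|B_{jk}|\le h_{m_0}$, and $m_0=1$ proves (a).

(b) Represent the factor by the standardized versions of the odd function $\operatorname{sign}(z)I(|z|>c)$ and the even function $I(|z|\le c)$. They involve only odd and only even Hermite polynomials, respectively. The two sequences are therefore uncorrelated at all lags, and each $B_{jk}$ is diagonal. The proof of (a), with $m_0=1$ and $m_0=2$, gives
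$$\sum_k\|B_{jk}^\top w\|\le h_1|w_1|+h_2|w_2|\le(h_1^2+h_2^2)^{1/2}\|w\| .$$
The bound increases with $\rho$. We have $h_1^2+h_2^2<0.989$ at $\rho=0.54$, and $h_1^2+h_2^2<0.862$ at $\rho=0.5$.

(c) Work on $\mathbb Z$, and let $\delta=1-\rho\to0$ with $c=\delta^{3/4}$. Superscripts $o$ and $e$ refer to the odd and even components.

First, $\alpha_1^o\to2/\pi$. Also $\alpha_2^e\asymp c$, because $E\{(Z^2-1)I(|Z|\le c)\}=-2c\varphi(c)$, where $\varphi$ is the standard normal density. Hence $F^o(0)\gtrsim1/\delta$ and $F^e(0)\gtrsim c/\delta$ both diverge. By (A.6), $\sum_lb_l^o\to1$ and $\sum_lb_l^e\to1$.

Second, all coefficients and covariances are nonnegative, so the normal equations give $b_l^e\le C_l^e$. For $l\ne0$, the conditional density of $Z_l$ given $Z_0$ is $O(\delta^{-1/2})$. Therefore $b_l^e=O(c/\sqrt\delta)\to0$.

Third, put $U_l=1-C_l^o$, which increases with $|l|$. For the sign function the corresponding quantity is
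$$\frac2\pi\arccos\rho^{|l|}\sim\frac2\pi\sqrt{2\delta|l|}$$
at each fixed $l\ne0$. The odd component differs from the sign function by $O(\sqrt c)=o(\delta^{1/4})$ in $L^2$. It follows that $U_{16}/U_1\to4$. The residual variance of the odd component is $1-\sum_lb_l^oC_l^o$. This is at least $\sum_lb_l^oU_l$. It is also at most $2U_1$, the error of predicting by one neighbour. Thus
$$\sum_{|l|>16}b_l^o\le\frac{2U_1}{U_{16}}=\frac12+o(1).$$

Take $w=(1,1)^\top/\sqrt2$, so that $\|B_{0l}^\top w\|^2=\{(b_l^o)^2+(b_l^e)^2\}/2$. Bound this norm below by $b_l^o/\sqrt2$ for $|l|\le16$, and by $(b_l^o+b_l^e)/2$ otherwise. The three estimates give
$$\sum_{l\ne0}\|B_{0l}^\top w\|\ge1+\frac12\Big(\frac1{\sqrt2}-\frac12\Big)-o(1)>1.1$$
for all small $\delta$.

Fix such a $\delta$. Choose a finitely supported symmetric sequence with $0\le a_l\le0.95\|B_{0l}^\top w\|$ and $\sum_la_l>1$. Both spectral densities are bounded away from zero, so the regression coefficients on a finite window converge to those on $\mathbb Z$ as both ends recede. The hypothesis of Lemma 2 therefore holds at all indices beyond a fixed distance from the two ends. For large $p$, the lemma gives the conclusion. □
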